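# How Short Can a Consistent Shortlist Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia, Reddi and Shah studied how to choose $k$ of $m$ alternatives from noisy votes so as to include the best one. They showed that adding up scores is optimal, up to ties, when the noise is high enough for the size of the dataset. We ask what can be guaranteed at a fixed noise level, in the worst case over datasets of all sizes. We allow every *consistent* rule: a set selected for two datasets must also be selected for their union. No such rule has a positive guarantee unless it keeps all but $O(\log^* m)$ alternatives. On datasets with a Condorcet winner, the smallest $k$ that admits a positive guarantee is $\alpha m+\Theta(\log m)$, where $\alpha\approx0.2271$. For neutral consistent rules, both thresholds equal $m-1$.

## 1 Introduction

A laboratory has $m$ proposed designs and can afford to test $k$ of them. It collects opinions and hopes that the best design will be among those tested. Motivated by the game EteRNA, Procaccia, Reddi and Shah [9] modeled the opinions as noisy observations of a hidden ranking. Finding the set most likely to contain the best alternative is NP-hard. Yet they proved that, under sufficiently high noise, it consists of $k$ alternatives with the most pairwise wins. They call this rule the *extended scoring method*.

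The noise that their theorem requires increases with the number of votes. In practice the voters' accuracy is given, and the votes keep coming. Could a better scoring method, perhaps tuned to that accuracy, remain approximately optimal on every dataset?

Every method that maximizes a sum of scores is *consistent*: if two groups of voters select the same set, then so does their union. For $k=1$, a classical theorem says that a consistent rule must sometimes miss a Condorcet winner [14], and this rules out any guarantee. A shortlist has much more room, since it needs only one good member. We determine, almost exactly, how much room is needed.

### 1.1 Our model and results

Our results hold in both basic models of [9], noisy comparisons and noisy orders, for every fixed noise parameter $\gamma\in(0,1)$. The *guarantee* of a rule is the infimum, over all datasets, of the posterior probability that its selection contains the best alternative. The optimal rule has guarantee at least $k/m$. A rule with guarantee zero therefore achieves no approximation ratio, even one depending on $m$ and $\gamma$.

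**All datasets.** If $k\le m-48(1+\log^*m)$, every consistent rule has guarantee zero (Theorem 3.1). Thus, for any $m\le2^{65536}$, a consistent rule with a positive guarantee discards fewer than 288 alternatives. The extended scoring method has guarantee at least $1/2$ when it discards one.

**Datasets with a Condorcet winner.** Suppose we ask for a guarantee only when some alternative beats every other by a majority. Let $H$ be the binary entropy function, and let $\alpha\approx0.2271$ solve $H(\alpha)=1-\alpha$ in $(0,1/2)$. The least $k$ for which some consistent rule has a positive guarantee is then $\alpha m+\Theta(\log m)$. At that size the best guarantee jumps from zero to at least $1-\gamma$ (Theorem 4.1 and Corollary 4.2). Our rule is an elimination tournament whose survivors determine the result of every match.

**Neutral rules.** That tournament treats alternatives asymmetrically, and it has to. A neutral consistent rule needs $k=m-1$, even on datasets with a Condorcet winner (Theorem 5.1).

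Like the optimality theorem of [9], these statements concern every dataset. They make no claim about average performance on data drawn from the model.

### 1.2 Related work

Young [13] connected Borda count with the most probable best alternative under high noise, and Procaccia et al. [9] extended this to sets. Elkind and Shah [6] gave efficient approximations for a single winner, without requiring consistency. Conitzer and Sandholm [5] used consistency to show that certain voting rules are not maximum likelihood estimators under any model of independent votes.

The closest impossibility result is that of Young and Levenglick [14], which treats $k=1$. Brandt, Dong and Peters [3] found the least number of voters that it requires for three alternatives. Smith [11] studied how positional scoring rules treat Condorcet winners, and Skowron, Faliszewski and Slinko [10] characterized committee scoring rules using consistency and symmetry. Xia and Conitzer [12] studied partitions of the space of profiles into pieces on which a single-winner rule is consistent. Our two main lower bounds also count such pieces. We know of no earlier bounds on shortlist size for general consistent rules.

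Our construction embeds a complete binary tree of depth $\ell$ in a hypercube, with every edge going down one level. The best bound we know on the dimension needed is Bezrukov's $(4/3+o(1))\ell$ [2]. We obtain the optimal constant, $1/(1-\alpha)\approx1.2938$. We borrow two techniques and prove the versions we use: negative association [7] and randomized pipage rounding [1, 4].

## 2 The Model

Write $[t]=\{1,\dots,t\}$. Let $A$ be a set of $m\ge3$ alternatives, and let $1\le k\le m-1$. We write $\log^*m$ for the number of applications of $\log_2$ needed to bring $m$ to at most 1.

### 2.1 Datasets and posteriors

Under *noisy orders*, a dataset is a multiset of $n\ge1$ rankings. Under *noisy comparisons*, it consists of $n\ge1$ comparisons of each pair. Fix either model. We write $D+D'$ for the union of two datasets, and $pD$ for $p$ copies of $D$.

Let $n_{ab}$ count the votes for $a$ over $b$, and let $w_D(a,b)=n_{ab}-n_{ba}$ be the *margin*. For every skew-symmetric integer matrix $w$, fix a dataset $D[w]$ with margins $2w$. One clearly exists for comparisons, and McGarvey's construction [8] provides one for orders.

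The hidden ranking has a uniform prior, and $a^*$ is its top alternative. In both models,
$$\Pr[\sigma\mid D]\propto\gamma^{d(\sigma,D)},\qquad d(\sigma,D)=\sum_{a\text{ above }b\text{ in }\sigma}n_{ba}.$$
Moving $a$ from just above $b$ to just below $b$ adds $w_D(a,b)$ to $d$.

A *Kemeny ranking* minimizes $d$. An alternative is the *sole Kemeny winner* if it is first in every Kemeny ranking. It is the *Condorcet winner* if its margin over every other alternative is positive.

### 2.2 Rules and guarantees

A *$k$-rule* $f$ maps each dataset to a nonempty family of $k$-subsets of $A$, regarded as tied. It may depend on $\gamma$. It is *resolute* if it always returns one set, and *neutral* if it commutes with permutations of $A$. It is *consistent* if
$$f(D)\cap f(D')\subseteq f(D+D')\qquad\text{for all }D,D'.$$
This is the weak form of the reinforcement axiom [3]. For resolute rules it coincides with the usual form.

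If each vote gives each $k$-set an arbitrary score, then maximizing the total is consistent. It remains so when ties are broken by a fixed order on sets. The extended scoring method, which maximizes $\sum_{a\in S}\sum_{b\ne a}n_{ab}$, is a neutral example.

The *guarantee* of $f$ is
$$g(f)=\inf_{D}\ \min_{S\in f(D)}\Pr[a^*\in S\mid D].$$
The *Condorcet guarantee* $g_C(f)\ge g(f)$ is the same infimum over datasets with a Condorcet winner.

**Observation 2.1** *Let $f$ be consistent.*

1. *If some $S\in f(D)$ omits a sole Kemeny winner of $D$, then $g(f)=0$.*
2. *If some $S\in f(D)$ omits a Condorcet winner of $D$, then $g_C(f)=0$. If this never happens, then $g_C(f)\ge1-\gamma$.*

**Proof** If $S\in f(D)$, then $S\in f(pD)$ for all $p\ge1$. As $p\to\infty$, the posterior given $pD$ concentrates on the Kemeny rankings of $D$. This proves part 1.

Moving a Condorcet winner $c$ up one place decreases $d$ by at least 1. So $c$ is the sole Kemeny winner, and the same argument gives the first statement of part 2. Moreover, the probability that $c$ is in position $j+1$ is at most $\gamma$ times the probability that it is in position $j$. Hence $c$ is first with probability at least $1-\gamma$. ∎

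**Observation 2.2** *For $k=m-1$, the extended scoring method has guarantee at least $1/2$.*

**Proof** The omitted alternative $z$ has the lowest score, so $\sum_bw_D(z,b)\le0$. Moving $z$ from first to last therefore never increases $d$. Thus $z$ is at least as likely to be last as first. ∎

## 3 Including the Top Alternative on All Datasets

Discarding a single alternative is a modest achievement, but no consistent rule can do much more.

**Theorem 3.1** *If $k\le m-48(1+\log^*m)$, then every consistent $k$-rule has guarantee zero, for every $\gamma\in(0,1)$.*

We construct datasets in which most alternatives narrowly fail to come first. If an alternative fails for different reasons in two datasets, then it wins in a mixture of the two. A set that omits many alternatives can therefore be selected for very few of these datasets, and there are too few sets to cover them all.

**Proof of Theorem 3.1** Let $J=1+\log^*m$, $t=16J$, and $R=m-k\ge3t$. Split $A$ into $Z=\{z_1,\dots,z_t\}$ and $B=[M]$, where $M=m-t$. A vector $x\in[t]^B$ assigns a *slot* $x_b$ to each $b\in B$. Put
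$$P_b(x)=\{v\in B: v<b,\ x_v\le x_b\}.$$

**Claim 3.2** *There are datasets $D_x$, for $x\in[t]^B$, with the following property. Whenever $(x_b,P_b(x))\ne(y_b,P_b(y))$, there are positive integers $p,q$ such that $b$ is the sole Kemeny winner of $pD_x+qD_y$.*

**Proof** *Construction.* For $v\in B$, let $\beta_v=(8M)^v$ and $A_v=Z\cup[v-1]$. Define an integer vector $r_v^x$ on $A_v$ as follows. On $[v-1]$, set
$$r_v^x(u)=\begin{cases}-\beta_v&u\in P_v(x),\\-1&\text{otherwise.}\end{cases}$$
On $Z$, specify its partial sums: for $j\in[t]$,
$$\sum_{i\le j}r_v^x(z_i)=\begin{cases}\beta_v|P_v(x)|-1&j=x_v,\\M\beta_v&\text{otherwise.}\end{cases}$$
For $T\subseteq A_v$, write $r_v^x(T)$ for the sum over $T$. Given a large integer $K$, define a skew-symmetric matrix by
$$w_x(z_i,z_j)=K^M\quad(i<j),\qquad w_x(v,a)=K^{M-v}r_v^x(a)\quad(a\in A_v).$$
Let $D_x=D[w_x]$.

*Kemeny rankings of mixtures.* For $1\le p,q\le\beta_M$,
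$$d(\sigma,pD_x+qD_y)=\text{const}+2\sum_{v=0}^MK^{M-v}L_v(\sigma).$$
Here $L_0$ is $p+q$ times the number of inverted pairs in $Z$. For $v\ge1$, $L_v$ is the *cost*
$$p\,r_v^x(T)+q\,r_v^y(T)\tag{1}$$
of the set $T$ of members of $A_v$ that lie above $v$.

The $L_v$ are integers bounded independently of $K$. We can therefore fix $K$ so that, for all such $x,y,p,q$, every Kemeny ranking $\sigma$ minimizes $(L_0,\dots,L_M)$ lexicographically. In particular, $\sigma$ orders $Z$ as $z_1,\dots,z_t$. Since moving $v$ does not affect $L_0,\dots,L_{v-1}$, we also have:

> $(*)$ The members of $A_v$ above $v$ form a prefix of $\sigma|_{A_v}$ of minimum cost (1). The empty prefix is allowed, and has cost 0.

*Costs of prefixes.* Let $\pi$ be the ranking that lists $z_1$, then the alternatives with $x_v=1$ in increasing order, then $z_2$, then those with $x_v=2$, and so on. The set
$$T_v=\{z_1,\dots,z_{x_v}\}\cup P_v(x)$$
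is a prefix of $\pi|_{A_v}$. Inserting $v$ just after it agrees with $\pi$.

Let $T$ be any nonempty prefix of $\pi|_{A_v}$. Then $T\cap Z=\{z_1,\dots,z_j\}$ for some $j\ge1$. If $j\ne x_v$, then $r_v^x(T)\ge M\beta_v-(M-1)\beta_v=\beta_v$. If $j=x_v$, then $r_v^x(T)=\beta_v|P_v(x)\setminus T|-1$. Hence
$$r_v^x(T_v)=-1,\qquad r_v^x(T)\ge1\quad\text{if }T\ne T_v.\tag{2}$$
Similarly,
$$M\beta_v\ \ge\ r_v^y(T)\ \ge\ \begin{cases}\beta_v&j\ne y_v,\\\beta_v|P_v(y)\setminus T|-M&j=y_v.\end{cases}\tag{3}$$

*Choosing the mixture.* After exchanging $x$ and $y$ at the outset if necessary, we may assume that $y_b\ne x_b$ or $P_b(y)\not\subseteq P_b(x)$. In either case, (3) gives $r_b^y(T_b)\ge\beta_b-M\ge\beta_b/2$. Take $p=\beta_b$ and $q=4$. By (2) and (3), the prefixes of $\pi|_{A_v}$ have the following costs.

- For $v\le b$, every nonempty prefix other than $T_v$ costs at least $\beta_b-4M>0$.
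- For $v<b$, the prefix $T_v$ costs at most $-\beta_b+4M\beta_v<0$.
- For $v=b$, the prefix $T_b$ costs at least $-\beta_b+2\beta_b>0$.

By $(*)$ and induction on $v$, every Kemeny ranking agrees with $\pi$ on $A_b$ and places $b$ above all of $A_b$. Now let $v>b$, and suppose that $b$ is first among $A_v$. The prefix $\{b\}$ has negative cost, so $v$ lies below $b$. By induction, $b$ is first overall. ∎ (Claim 3.2)

Suppose that $f$ is consistent and $g(f)>0$. By the claim and Observation 2.1,
$$S\in f(D_x)\cap f(D_y),\ \ b\in B\setminus S\quad\Longrightarrow\quad x_b=y_b,\ \ P_b(x)=P_b(y).\tag{4}$$

Let $a_0=0$ and $a_i=2^{a_{i-1}}$, so that $a_J\ge m$. Partition $B$ into the possibly empty blocks
$$I_i=\{b\in B:a_{i-1}R<b\le a_iR\},\qquad i\in[J].$$
Block $i$ has eight *upper* slots $8i-7,\dots,8i$ and eight *lower* slots $t-8i+1,\dots,t-8i+8$. Draw $x$ by giving each $b\in I_i$ a uniform *side*, upper or lower, and a uniform *offset* among the eight slots on that side. All choices are independent.

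The slots of block $i$ lie strictly between the upper and lower slots of every earlier block. Thus, for $b\in I_i$, the set $P_b(x)$ reveals the sides of all $a_{i-1}R$ alternatives in earlier blocks.

Fix a $k$-set $S$. The set $B\setminus S$ has at least $R-t\ge2R/3$ members. Say that $S$ has *type $i$* if the largest of them lies in $I_i$. By (4), all $x$ with $S\in f(D_x)$ agree on $a_{i-1}R$ sides and on at least $2R/3$ offsets. Therefore
$$\Pr_x[S\in f(D_x)]\le2^{-a_{i-1}R}\,8^{-2R/3}=(4a_i)^{-R}.$$
The complement of a set of type $i$ lies in $Z\cup I_1\cup\dots\cup I_i$. The number of such sets is thus at most
$$\binom{t+a_iR}{R}\le\bigl(e(a_i+\tfrac13)\bigr)^R\le(4ea_i/3)^R.$$
Some set is selected for every $x$, so
$$1\le J(e/3)^R\le J(e/3)^{48J}\le Je^{-4J}<1,$$
a contradiction. ∎

## 4 Including the Condorcet Winner

We now require a guarantee only on datasets with a Condorcet winner, while still requiring consistency everywhere. The threshold is then governed by a simple count.

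**Theorem 4.1** *Let $\gamma\in(0,1)$.*

1. *If $\binom mk<2^{m-k}$, every consistent $k$-rule has Condorcet guarantee zero.*
2. *There is an absolute constant $m_0$ such that the following holds. If $m\ge m_0$ and $\binom mk\ge4e^8m\,2^{m-k}$, then for every $k'$ with $k\le k'<m$, some resolute consistent $k'$-rule has Condorcet guarantee at least $1-\gamma$.*

**Corollary 4.2** *Let $k_C(m)$ be the least $k$ for which some consistent $k$-rule has a positive Condorcet guarantee. Then*
$$\alpha m+0.18\log_2m-O(1)\le k_C(m)\le\alpha m+0.55\log_2m+O(1).$$

**Proof** The ratio $\binom mk/2^{m-k}$ increases with $k$ for $k\le m/2$. For $k=\alpha m+\delta$ with $\delta=O(\log m)$, Stirling's formula shows that its binary logarithm is $c\delta-\frac12\log_2m+O(1)$, where $c=\log_2(2(1-\alpha)/\alpha)\approx2.767$. Apply the theorem, using $1/(2c)>0.18$ and $3/(2c)<0.55$. ∎

### 4.1 The lower bound

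**Proof of Theorem 4.1, part 1** Suppose that $f$ is consistent and never omits a Condorcet winner. Let $W$ be a random skew-symmetric matrix whose entries above the diagonal are independent and uniform on $\{-L,\dots,L\}$.

Fix a $k$-set $S$ and $b\notin S$. Let $\mathcal R_b$ consist of the vectors $u\in\{-L,\dots,L\}^{A\setminus\{b\}}$ such that $u\le w(b,\cdot)$ coordinatewise for some $w$ with $S\in f(D[w])$. This set is closed downward.

It cannot contain both $u$ and $\mathbf1-u$. Otherwise $b$ would be the Condorcet winner of the sum of the two witnessing datasets, for which $S$ is selected. The map $u\mapsto\mathbf1-u$ pairs up the vectors with no coordinate equal to $-L$, so
$$\Pr[W(b,\cdot)\in\mathcal R_b]\le\tfrac12+m/L.$$

Next we show that
$$\Pr[W(b,\cdot)\in\mathcal R_b\text{ for all }b\notin S]\le\prod_{b\notin S}\Pr[W(b,\cdot)\in\mathcal R_b].\tag{5}$$
Replace the pairs of opposite entries $(U,-U)$, one pair at a time, by independent uniform entries $(U,U')$. Condition on all other entries. The event on the left is then either impossible or imposes an upper bound on each of the two entries. Suppose these bounds hold separately with probabilities $p$ and $q$. They hold together with probability $\max(0,p+q-1)$ before the replacement, and $pq$ after it. So no replacement decreases the probability. At the end the rows are independent, which proves (5).

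If $S\in f(D[W])$, the event in (5) occurs. Summing over $S$ gives
$$1\le\binom mk\left(\tfrac12+m/L\right)^{m-k}.$$
Letting $L\to\infty$ yields $\binom mk\ge2^{m-k}$. Observation 2.1 completes the proof. ∎

### 4.2 The construction

An *elimination tree* is a complete binary tree whose nodes are distinct subsets of $A$. Its root is $A$, and the children of an internal node $T$ are $T\setminus\{a\}$ and $T\setminus\{b\}$ for two members $a,b$ of $T$.

Such a tree of depth $m-k$ defines a resolute $k$-rule. At each node, eliminate the loser of the majority contest between $a$ and $b$, breaking ties by a fixed order. Return the leaf that is reached.

This rule never eliminates a Condorcet winner. It is also consistent. Two datasets with the same output follow the same path, because the leaves are distinct, and every contest on that path has the same result in their sum. Truncating the tree gives a rule for every larger size. By Observation 2.1, it remains to construct the tree.

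We build one level at a time. For a family $\mathcal F$ of $s$-sets, let $\deg(Y)$ count its members containing $Y$. Call $\mathcal F$ *sparse* if $\deg(Y)\le s/2$ for every $(s-1)$-set $Y$.

**Claim 4.3** *Let $\mathcal F$ be a sparse family of $s$-sets, with $s\ge2$. One can randomly assign to each member two of its $(s-1)$-subsets, all $2|\mathcal F|$ of them distinct, so that the resulting family $\mathcal F'$ satisfies*
$$\mathbb E\,e^{\theta|\mathcal F'\cap\mathcal I|}\le\exp\Bigl((e^\theta-1)\frac2s\sum_{Y\in\mathcal I}\deg(Y)\Bigr)$$
*for every $\theta\ge0$ and every family $\mathcal I$ of $(s-1)$-sets.*

**Proof** Join each $T\in\mathcal F$ to each of its $(s-1)$-subsets by an edge of weight $2/s$. Each $T$ has total weight 2, and each subset $Y$ has total weight $y_Y=2\deg(Y)/s\le1$. We round the edge weights while keeping these constraints.

If the fractional edges contain a cycle, alternately increase and decrease its weights until one becomes integral. No total changes.

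Otherwise the fractional edges form a forest. If it has an edge, take a path between two leaves. A leaf has a fractional total, so both ends are $(s-1)$-sets, say $Y$ and $Y'$. Their other edges have weight 0, since their totals are at most 1. Add $\tau$ and $-\tau$ alternately along the path. This changes $y_Y$ by $\tau$, changes $y_{Y'}$ by $-\tau$, and preserves every other total. The values of $\tau$ that keep the edge weights in $[0,1]$ form an interval with 0 in its interior. Choose one of its endpoints at random, with mean zero.

Each step makes another edge integral. The quantity
$$\Psi=\prod_{Y\in\mathcal I}\bigl(1+(e^\theta-1)y_Y\bigr)$$
is concave in $\tau$, so its expectation never increases. Initially it is at most the claimed bound. At the end, the edges of weight 1 give the assignment, and $\Psi=e^{\theta|\mathcal F'\cap\mathcal I|}$. ∎

**Proof of Theorem 4.1, part 2** Since $\binom mk\le2^{mH(k/m)}$ and $H(1/5)<4/5$, the hypothesis implies $k\ge m/5$.

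Let $\mathcal F_m=\{A\}$. For $s=m,\dots,k+1$, obtain $\mathcal F_{s-1}$ from Claim 4.3 if $\mathcal F_s$ is sparse, and otherwise set $\mathcal F_{s-1}=\emptyset$. If $\mathcal F_m,\dots,\mathcal F_{k+1}$ are all sparse, we obtain the required tree.

Fix a set $X$ of size $j$, where $k\le j<m$, and let $\ell=m-j$. For $h\in[\ell]$, let $N_h$ count the members of $\mathcal F_{j+h}$ that contain $X$. Then $N_\ell=1$. We bound the probability that $N_1>(j+1)/2$.

For $h\ge1$, put
$$\rho_h=\frac{2h}{j+h},\qquad\mu_h=\rho_1\cdots\rho_h=2^h\Big/\binom{j+h}h.$$
Define $\theta_1=8$ and $\theta_h=\rho_h(e^{\theta_{h-1}}-1)$. A $(j+h)$-set containing $X$ has exactly $h$ subsets of size $j+h-1$ containing $X$. Applying Claim 4.3 conditionally on $\mathcal F_{j+h}$ therefore gives
$$\mathbb E\,e^{\theta_{h-1}N_{h-1}}\le\mathbb E\,e^{\theta_hN_h}\qquad(2\le h\le\ell).$$
The conditional inequality also holds when $\mathcal F_{j+h}$ is not sparse, since then $N_{h-1}=0$. Hence
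$$\mathbb E\,e^{8N_1}\le e^{\theta_\ell}.\tag{6}$$

To control $\theta_\ell$, we first show that for large $m$,
$$\sum_{h=2}^\ell\mu_h\le2e^{-8}/m.\tag{7}$$
Since $\rho_h$ increases with $h$, we have $\mu_h\le\max(\mu_3,\mu_{2j})$ for $3\le h\le2j$. Moreover,
$$\mu_2\le8/j^2,\qquad\mu_3\le48/j^3,\qquad\mu_{2j}\le(3j+1)(16/27)^j,$$
where the last bound uses $\binom{3j}j\ge(27/4)^j/(3j+1)$. As $j\ge m/5$, the terms with $h\le2j$ contribute $O(m^{-2})$. This is at most $e^{-8}/m$ for large $m$.

Terms with $h>2j$ occur only if $j<m/3$. For these terms $\rho_h\ge4/3$, so their sum is at most
$$4\mu_\ell=4\cdot2^{m-j}\Big/\binom mj\le4\cdot2^{m-k}\Big/\binom mk\le e^{-8}/m.$$
This proves (7).

Now $\mu_2/\theta_2=\mu_1/(e^8-1)>2e^{-8}/m$. Whenever $\theta_{h-1}<1$, the inequality $e^\theta-1\le\theta/(1-\theta)$ gives
$$\frac{\mu_h}{\theta_h}\ge\frac{\mu_{h-1}}{\theta_{h-1}}-\mu_{h-1}.$$
By induction and (7), for $2\le h\le\ell$ we obtain
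$$\frac{\mu_h}{\theta_h}>\frac{2e^{-8}}m-\sum_{i=2}^{h-1}\mu_i\ge\mu_h,$$
and so $\theta_h<1$. Thus $\theta_\ell\le8$, including when $\ell=1$.

By (6) and Markov's inequality,
$$\Pr[N_1>(j+1)/2]\le e^{8-4(j+1)}\le e^{4-4m/5}.$$
There are fewer than $2^m$ sets $X$, and $2^me^{4-4m/5}<1$ for large $m$. So with positive probability all the required families are sparse. ∎

The leaves of any elimination tree of depth $\ell$ are $2^\ell$ distinct sets of size $m-\ell$, so $\binom m\ell\ge2^\ell$. Together with our construction, this shows that the least possible $m$ is $\ell/(1-\alpha)+O(\log\ell)$. This is the embedding result mentioned in Section 1.2.

The tree is exponentially large, but a slightly longer list can be computed efficiently. Given $\varepsilon>0$, split $A$ into blocks of a sufficiently large constant size. Run a fixed elimination tree in each block, and keep any leftover alternatives. This rule is consistent and never omits a Condorcet winner. It keeps at most $(\alpha+\varepsilon)m+O_\varepsilon(1)$ alternatives and examines fewer than $m$ margins.

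## 5 Treating Alternatives Symmetrically

Under neutrality, the list size in Observation 2.2 cannot be improved at all.

**Theorem 5.1** *If $k\le m-2$, every neutral consistent $k$-rule has Condorcet guarantee zero, for every $\gamma\in(0,1)$.*

**Proof** Suppose that such a rule $f$ never omits a Condorcet winner. Fix a $k$-set $S$ and $b\notin S$, and consider the rows $w_D(b,\cdot)$ for which $S\in f(D)$. This set is nonempty by neutrality and closed under addition by consistency. It contains no strictly positive vector. Neither does its convex hull, as one sees by taking rational coefficients and clearing denominators.

Separating the hull from the open positive orthant gives a nonzero vector $\lambda\ge0$ whose inner product with every such row is nonpositive. By neutrality, we may average $\lambda$ over the permutations that preserve $S$ and $b$, and transfer the result to any other pair $(S,b)$. We obtain $p,q\ge0$, not both zero, such that
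$$p\sum_{a\in S}w_D(b,a)+q\sum_{a\notin S}w_D(b,a)\le0\qquad\text{whenever }S\in f(D),\ b\notin S.\tag{8}$$
At least two alternatives are omitted. In each of three cases we find a dataset that violates (8).

If $p,q>0$, let one alternative $z$ lose to all others, and let all other margins be zero. Any omitted $b\ne z$ violates (8).

If $p=0$, let all votes agree with one ranking. The highest omitted alternative violates (8).

If $q=0$, arrange $A=[m]$ in a cycle. Use $D[w]$, where $w(i,i+1)=i$ for $i\in[m]$, indices are cyclic, and nonadjacent pairs are tied. If two adjacent alternatives are omitted, then some omitted $b$ has an omitted predecessor and a selected successor. It violates (8). Otherwise, take an omitted $b\ne1$. Both of its neighbors are selected, and the left side of (8) is $2p\,(b-(b-1))>0$. ∎

## 6 Discussion

The optimality of scoring in [9] depends on letting the noise grow with the data. At a fixed noise level, no choice of scores preserves even an approximate version of it on all datasets, unless almost nothing is discarded. The same lower bounds apply to the objective of identifying the top $k$ alternatives, since that set contains the best one.

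Two questions remain. First, our bounds for arbitrary datasets leave a gap of $O(\log^*m)$. We do not know whether a consistent rule with a positive guarantee can ever discard two alternatives. Second, our elimination rules are consistent but need not maximize a sum of scores. It would be interesting to know whether a rule of that narrower kind can also include every Condorcet winner in a list of $(\alpha+o(1))m$ alternatives.
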